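# TWO HIDDEN LAYERS MAKE EVERY EDIT DURABLE: A DEPTH SEPARATION UNDER COMPULSORY TRAINING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We ask how long a one-shot edit can survive continued gradient training when the editor may choose any weights of squared norm at most $K$. For fully connected ReLU networks on $d\ge2$ inputs, the answer changes at the second hidden layer. With one hidden layer, an open class of edits is erased in bounded time at every width and every budget. With two or more, every continuous target can be held for time of order $K^{1-9/(2d+7)}$, and a generic target cannot be held longer than order $K$. The construction rewrites any given network at the same depth and with exactly the same function. It leaves every weight trainable and withstands minibatch SGD with arbitrary bounded labels. Weight decay $\lambda$ caps the guarantee at order $1/\lambda$, which is unavoidable in general. One variant protects a chosen input region while learning continues elsewhere. Another withstands every weight change of a prescribed norm. We also classify the durable edits of linear networks at every depth: they are the block-triangular truncations of the teacher.

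## 1 INTRODUCTION

Fine-tuning tends to undo model edits and safety training (Qi et al., 2024; Wen & Zhang, 2025; Cheng et al., 2026). Anonymous (2026) turned this observation into an optimization problem: edit once, return the model to an unchanged learner, and maximize survival over all legal edits. That paper separates two checkpoints of one two-layer linear network over 840 updates. It leaves open nonlinear networks, matched predictors, and limits that hold in every representation.

Behind these problems lies one question. Is fragility a defect of current editing methods, or does gradient training force it? We show that the architecture decides. Fragility can be forced in linear and shallow networks. In deeper ReLU networks it can always be postponed, at a nearly linear price in stored energy.

**The mechanism and its scope.** Rescaling alone cannot slow every layer, because slowing one speeds up another. Our edit also localizes. It replaces the layers above the first by many copies, each active on a small part of the input space. Each copy receives little gradient, so its weights can be small and still move slowly. This leaves room to make the shared first layer large, which slows that layer too:

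$$\text{exact local copies}\longrightarrow\text{little gradient per copy}\longrightarrow\text{all layers slow}\longrightarrow\text{survival}.$$

The gates are ordinary trainable neurons. The proof must therefore show that training neither moves the gates far nor spreads activity between copies.

**Results.** Without weight decay, the optimal lifetimes are as follows. Section 2 defines exposed edits, which include one-sided changes of the output.

| Network | Durable edits | Optimal lifetime at energy $K$ |
|---|---|---|
| Linear, any depth | exactly the triangular truncations | at least $cK$ for these; otherwise bounded |
| ReLU, one hidden layer | no exposed edit | bounded for exposed edits |
| ReLU, two or more hidden layers | all | at least $cK^{1-9/(2d+7)}$; generically at most $CK$ |

**What durability means here.** Time is accumulated step size. The editor may choose the widths and is charged only for energy. The upper bounds therefore remain valid under any additional movement budget, in any metric. The lower bounds use the freedom to widen the network.

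## 2 OPERATIONAL FORMULATION

### 2.1 Learner and tasks

Inputs are $x=(1,\xi)$ with $\xi$ uniform on $[0,1]^d$. We write $\mathcal X$ for this domain and $\mu$ for its law. For functions, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(\mu)$. The symbol $|\cdot|$ denotes a Euclidean or Frobenius norm. A network of depth $L\ge2$ has $L-1$ hidden layers and scalar output

$$f_\theta(x)=W_L\,\sigma(W_{L-1}\cdots\sigma(W_1x)),\qquad \sigma(z)=\max\{z,0\}.$$

The constant input supplies the only biases. The *energy* is $|\theta|^2=\sum_l|W_l|^2$.

Labels satisfy $|y|\le Y$. The *teacher* is $b(x)=\mathbb E[y\mid x]$, and the risk is $R(\theta)=\frac12\|f_\theta-b\|^2$. SGD with step $\eta$, fresh batches of size $m$, and ridge $\lambda\ge0$ is

$$\theta^+=(1-\eta\lambda)\theta-\frac\eta m\sum_{i=1}^m\big(f_\theta(x_i)-y_i\big)J(\theta,x_i). \tag{1}$$

Here $J$ is the backpropagated gradient of $f_\theta(x)$, with any fixed value $\sigma'(0)\in[0,1]$.

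Let $\mathcal J(\theta,x)$ be the convex hull of the backpropagated gradients obtained by choosing $\sigma'(0)\in[0,1]$ separately at each neuron. A *gradient flow* is a locally Lipschitz curve satisfying, at almost every time,

$$\dot\theta=-G-\lambda\theta,\qquad G=\mathbb E\big[(f_\theta(x)-b(x))J(x)\big], \tag{2}$$

for some measurable selection $J(x)\in\mathcal J(\theta,x)$. Flows exist from every starting point (Appendix A.1). Our bounds cover all flows, so uniqueness is not needed.

### 2.2 One-shot edits and compulsory continuation

The editor wants the network to compute a continuous *target* $f$. A state is *safe* if $\|f_\theta-f\|\le\varepsilon$. The editor chooses $\theta(0)$ and does not act again.

**Definition 1 (Optimal lifetime).** $T_L(K)$ is the supremum of the times $T$ for which some depth-$L$ gradient flow, of any widths, has $|\theta(0)|^2\le K$ and is safe on $[0,T]$. We set $\sup\varnothing=0$. The edit is *durable* if, at $\lambda=0$ and every $\varepsilon>0$, we have $T_L(K)\to\infty$ as $K\to\infty$.

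**Definition 2 (Exposed edit).** Put $\psi(u)=\langle f-b,\sigma(u\cdot x)\rangle$. The edit is *exposed* if some interior point $x_0$ has $f(x_0)\ne0$, and $\psi(u)\ne0$ for every unit $u\in\mathbb R^{d+1}$ with $u\cdot x_0\ge0$.

An edit is exposed whenever $b$ is continuous, $f-b$ does not change sign, and $f(f-b)\not\equiv0$. Indeed, choose an interior $x_0$ where this product is nonzero. Each relevant neuron is positive on a set of positive measure in every neighborhood of $x_0$. By compactness, exposure persists under small $L^2$ changes of $b$.

We also put $\kappa=\langle f-b,f\rangle$. The condition $\kappa\ne0$ holds on an open dense set of targets.

## 3 DEPTH SEPARATION AND DURABLE CONSTRUCTIONS

Appendix A proves the ReLU upper bounds, Appendix B gives the constructions, and Appendix C treats linear networks.

### 3.1 The optimal lifetime changes at the second hidden layer

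**Theorem 3 (Depth separation).** *The following statements hold with positive constants independent of $K$ and $\lambda$. We read $1/0$ as $\infty$.*

1. *Suppose the edit is exposed, and either $\lambda=0$ or $\kappa>0$. For sufficiently small $\varepsilon$ and every $K$,*
$$T_2(K)\le C.$$
2. *Let $d\ge2$ and $L\ge3$. For every continuous $f$, every $\varepsilon>0$, and all $K\ge C$,*
$$T_L(K)\ge c\min\{K^{1-9/(2d+7)},\,1/\lambda\}.$$
*A single edit achieves this for every teacher bounded by $Y$ and every flow.*
3. *Suppose $\kappa>0$, or suppose $\kappa<0$ and $\lambda=0$. For every $L\ge2$ and sufficiently small $\varepsilon$,*
$$T_L(K)\le C\min\{K,\,1/\lambda\}.$$

For continuous $b\ne f$, all three parts apply to insertions $0\le b\le f$. At $\lambda=0$ they also apply to suppressions $0<f\le b$. Shallow networks can approximate these targets, so part 1 is a failure of survival alone. At $d=56$, the exponent in part 2 exceeds $.92$.

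### 3.2 Every deep network has a durable copy

**Theorem 4 (Function-preserving construction).** *Let $L\ge3$, $2\le k\le d$, and $\alpha=k-(k+2)/L$. Let $f$ be computed by a depth-$L$ network, and fix $\varepsilon>0$. There are $c,C>0$ such that, for every integer $n\ge2$, some depth-$L$ network $\theta^{(n)}$ satisfies*

$$f_{\theta^{(n)}}=f\ \text{ on }\mathcal X,\qquad \text{width}\le Cn^k,\qquad |\theta^{(n)}|^2\le Cn^{\alpha+3}.$$

*For any $\lambda\ge0$, put $T=c\min\{n^\alpha,1/\lambda\}$.*

1. *Every gradient flow from $\theta^{(n)}$ has $\sup_{\mathcal X}|f_{\theta(t)}-f|\le\varepsilon$ for $0\le t\le T$.*
2. *The same bound holds at every SGD iterate $j\le T/\eta$ on an event of probability at least*
$$1-(2n)^k\exp\Big(-\frac{c\,m}{3\eta\, n^{k-\alpha}}\Big). \tag{3}$$
*This event depends only on the inputs. The labels may be chosen adaptively in $[-Y,Y]$.*

*For fixed $k$ and $L$, both $C$ and $1/c$ are polynomially bounded in $d$, $Y$, $1/\varepsilon$, and the width and weight norms of the given network.*

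The overhead therefore need not be exponential in $d$. For example, $k=10$ gives lifetime $T$ at width $O(T^{5/3})$ and energy $O(T^{3/2})$, without ridge. The proof uses uniformity only to bound the joint density of $k$ input coordinates.

The theorem also separates checkpoints with identical predictors. Pad the given network with zero neurons to the widths of $\theta^{(n)}$. If $\lambda=0$, $\kappa\ne0$, and $\varepsilon$ is small, Theorem 3 bounds its lifetime independently of $n$. The lifetime of $\theta^{(n)}$ diverges.

The upper bounds pass to SGD with small steps.

**Proposition 5 (Vanishing survival probability).** *Fix the widths, $K$, $\lambda$, and $T>T_L(K)$. As $\eta\to0$, the probability that all SGD iterates $j\le T/\eta$ are safe tends to zero, uniformly over batch sizes and edits of energy at most $K$.*

### 3.3 Continued learning and arbitrary optimizers

Theorem 4 holds the whole function in place. The editor can instead choose where learning is allowed.

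**Proposition 6 (Selective durability).** *Let $d\ge2$, $L\ge3$, and $\lambda=0$. Fix a depth-$L$ network $f$, a closed set $\Omega\subset\mathcal X$, a tolerance $\varepsilon>0$, and $T\ge1$. Some depth-$L$ representation of $f$ has the following property. For every $Y$-Lipschitz teacher bounded by $Y$, every flow satisfies*

$$\sup_\Omega|f_{\theta(t)}-f|\le\varepsilon\quad(0\le t\le T),\qquad \|(f_{\theta(t)}-b)\mathbf 1_{\mathcal X\setminus\Omega}\|\le\varepsilon\quad(1\le t\le T).$$

At a larger price, the guarantee does not depend on the training rule.

**Proposition 7 (Safe balls of any radius).** *Let $d\ge4$ and $L\ge3$. For every depth-$L$ network $f$ and all $\varepsilon,\beta>0$, some depth-$L$ representation $\theta$ of $f$ satisfies*

$$|\theta'-\theta|\le\beta\quad\Longrightarrow\quad\|f_{\theta'}-f\|\le\varepsilon .$$

*Its width is polynomially bounded in $\beta$.*

At this checkpoint, no optimizer or later editor with movement budget $\beta$ can change the function appreciably.

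### 3.4 Depth without nonlinearity

Consider a linear network with product $Q=W_L\cdots W_1\in\mathbb R^{d_y\times d_x}$ and risk

$$R(Q)=\tfrac12\operatorname{tr}\big((Q-B)\Sigma(Q-B)^\top\big),\qquad\Sigma\succ0.$$

The target is a matrix $P$, and safety means $|Q-P|\le\varepsilon$. Put $E=(P-B)\Sigma$ and $\lambda=0$.

**Theorem 8 (Classification for linear networks).** *For $L\ge2$, the following are equivalent.*

1. *The edit $P$ is durable at depth $L$.*
2. *$(E^\top P)^{L-1}E^\top=0$.*
3. *There are chains of subspaces $0=\mathcal U_0\subseteq\dots\subseteq\mathcal U_L=\mathbb R^{d_x}$ and $0=\mathcal V_0\subseteq\dots\subseteq\mathcal V_L=\mathbb R^{d_y}$ such that $P$ minimizes $R$ on*
$$\mathcal T=\{Q:Q\,\mathcal U_i\subseteq\mathcal V_i\text{ for all }i\}.$$
4. *For every $\varepsilon>0$ there is $c>0$ with $T_L(K)\ge cK$ for all large $K$.*

For $\Sigma=I$, condition 3 says that $P$ is obtained from $B$ by deleting the blocks below a block diagonal, in suitable orthonormal bases. By condition 2, these targets have measure zero at every depth. Universal durability thus needs nonlinearity as well as depth.

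## 4 RELATED WORK

**Edits and locks.** The problem of maximizing whole-window survival over one-shot edits is due to Anonymous (2026). Tamirisa et al. (2025) train safeguards against simulated attacks. Rosati et al. (2026a) preserve the function while inflating curvature, which forces small steps, and show that an informed attacker can undo such defenses. Sakamoto et al. (2026) make backpropagation expensive. Rosati et al. (2026b) argue that a resistance certificate must control the entire training trajectory. Theorem 4 gives such control for the learner (1), including its small-step limit.

**Local representations.** The idea that local activity limits interference is old (Albus, 1975), as is routing inputs to experts (Jacobs et al., 1991; Roller et al., 2021). Fu & Li (2022) use ReLU gates for local repair, and Chen et al. (2016) widen networks without changing their function. That rescaling changes effective learning rates is also known (Neyshabur et al., 2015). Our contributions are an exact decomposition inside an ordinary dense network, its stability when the gates are trained, and the nearly optimal energy bound.

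**Depth and linear networks.** Known depth separations concern approximation width, representation norm, or sample complexity (Eldan & Shamir, 2016; Ongie et al., 2020; Parkinson et al., 2024). Ours applies even to a single-neuron target. The shallow proof bounds a gradient by a weighted path norm, as Mulayoff et al. (2021) do for sharpness. Trager et al. (2020) study the finite critical points of linear networks. Theorem 8 also captures states that become stationary only as the weights diverge. Its use of an invariant to bound a norm over all changes of basis follows Kempf & Ness (1979).

## 5 DISCUSSION AND LIMITATIONS

Without weight decay, a second hidden layer changes the optimal lifetime of an exposed edit with $\kappa\neq0$ from bounded to a power of the energy. This power tends to one with the dimension. Its exact value at fixed $d$ remains open, as does a complete classification for shallow ReLU networks.

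The constructions widen the network and do not respect a small movement budget. Theorem 4 restricts accumulated step size and, through (3), the ratio $\eta/m$. It is not a security guarantee against someone who rescales, prunes, or distills the model. Proposition 6 concerns gradient flow and learns cell by cell, at a cost exponential in $d$. Normalization layers and trainable output biases are outside the model.

## AI-USE AND REPRODUCIBILITY STATEMENT

An AI system produced the results and text. The proofs are analytic and use no experiments or numerical certificates. They have not been machine-checked.

## A UPPER BOUNDS OVER ALL EDITS

### A.1 Exact identities and existence

Put $\kappa_\theta=\langle f_\theta-b,f_\theta\rangle$. Since $\sigma'(z)z=\sigma(z)$ for every choice of $\sigma'(0)$, each $J\in\mathcal J(\theta,x)$ satisfies $J\cdot\theta=Lf_\theta(x)$.

Along a locally Lipschitz curve, each preactivation has zero time derivative almost everywhere on its zero set. Hence, for each $x$ and almost every $t$, we have $\frac{d}{dt}f_\theta(x)=J\cdot\dot\theta$ for all $J\in\mathcal J(\theta,x)$; compare Bolte & Pauwels (2021). By Fubini's theorem, every flow satisfies, almost everywhere,

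$$G\cdot\theta=L\kappa_\theta,\qquad \dot R=-|G|^2-\lambda L\kappa_\theta,\qquad \tfrac{d}{dt}|\theta|^2=-2L\kappa_\theta-2\lambda|\theta|^2. \tag{4}$$

At $\lambda=0$, Cauchy–Schwarz gives

$$|\theta(t)-\theta(0)|^2\le t\,\big(R(\theta(0))-R(\theta(t))\big). \tag{5}$$

The map $\mathcal J(\cdot,x)$ has closed graph and is locally bounded uniformly in $x$. The set of possible $G$ is therefore nonempty, compact, convex, and upper semicontinuous in $\theta$ (Aumann, 1965). Differential inclusions with these properties have local solutions. Uniform limits of bounded Euler approximations, with vanishing step and vanishing accumulated perturbation, are again solutions (Aubin & Cellina, 1984, §§1.4 and 2.1). The analogue of (5) for $R+\frac\lambda2|\theta|^2$ prevents blow-up, so flows are global.

Let $r=\|f-b\|$. In the next two proofs $r>0$, and we take $\varepsilon\le r$. The risks of two safe states then differ by at most $2\varepsilon r$. If $\kappa\ne0$, we also take $\varepsilon$ so small that $\kappa_\theta/\kappa\ge1/2$ at every safe state.

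### A.2 One hidden layer

*Proof of Theorem 3, part 1.* By compactness, there are a ball $O$ about $x_0$ and a number $\psi_0>0$ such that $|\psi(u)|\ge2\psi_0$ whenever $|u|=1$ and $u\cdot x>0$ somewhere on $O$. Put $a_0=\|f\mathbf 1_O\|>0$, and take

$$\varepsilon\le\min\{a_0/2,\ \psi_0/\sqrt{d+1}\}.$$

Let $f_\theta=\sum_{i\ge1}a_i\sigma(w_i\cdot x)$ be safe, and put $\psi_\theta(u)=\langle f_\theta-b,\sigma(u\cdot x)\rangle$. Let $I$ index the neurons that are positive somewhere on $O$. For $i\in I$ and $u_i=w_i/|w_i|$, we have $|\psi_\theta(u_i)|\ge\psi_0$ and

$$G_{a_i}=|w_i|\psi_\theta(u_i),\qquad G_{w_i}\cdot u_i=a_i\psi_\theta(u_i).$$

Only these neurons contribute on $O$. Consequently

$$|G|^2\ge\psi_0^2\sum_{i\in I}(|w_i|^2+a_i^2)\ge2\psi_0^2\sum_{i\in I}|a_i||w_i|\ge\frac{2\psi_0^2\|f_\theta\mathbf 1_O\|}{\sqrt{d+1}}\ge\frac{\psi_0^2a_0}{\sqrt{d+1}}.$$

The hypotheses give $\lambda\kappa_\theta\ge0$. By (4), safety lasts at most $2\varepsilon r\sqrt{d+1}/(\psi_0^2a_0)$. □

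### A.3 Every depth

*Proof of Theorem 3, part 3.* At a safe state, the first identity in (4) gives $|G|^2\ge\kappa^2/|\theta|^2$. Suppose the flow is safe on $[0,T]$.

If $\kappa>0$, energy is nonincreasing. Thus $\dot R\le-\kappa^2/K-\lambda\kappa$, and

$$T\le\frac{2\varepsilon r}{\kappa^2/K+\lambda\kappa}.$$

If $\kappa<0$ and $\lambda=0$, then (5) gives $|\theta(t)|^2\le2K+4\varepsilon rT$. Hence $T\kappa^2\le2\varepsilon r(2K+4\varepsilon rT)$. For $4\varepsilon r\le|\kappa|$, this yields $T\le8\varepsilon rK/\kappa^2$. □

### A.4 Conversion to SGD

*Proof of Proposition 5.* Suppose survival has probability bounded below along a sequence with $\eta\to0$. The quantity $|\kappa_\theta|$ is bounded on safe states. Choose $M$ with

$$M^2>K+2LT\sup_{\rm safe}|\kappa_\theta|,$$

and stop the iterates when their norm first exceeds $M$.

Until then, sample gradients are bounded, and their conditional mean is a vector $G$ of the form (2). By Doob's inequality, the maximum accumulated noise has $L^2$ norm $O(\sqrt\eta)$. We can therefore select surviving realizations whose accumulated noise tends uniformly to zero.

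By Arzelà–Ascoli and Appendix A.1, a subsequence of their interpolations converges to a flow. This flow is safe until time $T$ or until its norm reaches $M$. The last identity in (4) excludes the second alternative. This contradicts $T>T_L(K)$. □

## B CONSTRUCTION AND WHOLE-WINDOW STABILITY

### B.1 An exact network of local copies

Let $U_1,\dots,U_L$ be the weights of $f$. Add to each hidden layer a *marker* neuron equal to one. The first marker reads the constant input, and each later marker copies the preceding one. Markers have no other nonzero weights. We keep the notation $U_l$, write $h_1=\sigma(U_1x)$, and let $p$ be the largest width.

Put $z=n(\xi_1,\dots,\xi_k)$. A *face* is a product $F=F_1\times\dots\times F_k$. Each factor is an interval $[j-1,j]$ with $1\le j\le n$, or a point $\{j\}$ with $1\le j\le n-1$. There are $(2n-1)^k$ faces. A *cell* is a face with no point factors. Let $c_F$ be the center of $F$, and define

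$$e_F=(-1)^{\#\text{point factors}},\qquad \rho_F=\sum_{i=1}^k\operatorname{dist}(z_i,F_i),\qquad D(F,F')=|c_F-c_{F'}|_\infty .$$

Note that $\rho_F\ge|z-c_F|_\infty-\frac12$.

**Lemma 9 (Signed partition).** *For every function $\Phi:[0,\infty)\to\mathbb R$ and every input, $\sum_Fe_F\Phi(\rho_F)=\Phi(0)$.*

*Proof.* For $k=1$, choose an interval containing $z$. Pair every other interval with its endpoint nearest to the chosen interval. This uses each interior integer once. Paired faces have opposite signs and the same distance from $z$, so only the chosen interval remains. For general $k$, apply this cancellation one coordinate at a time. □

We now define a reference network with weights $V_1,\dots,V_L$. Its first layer contains $h_1$ and the *walls*

$$\sigma(\xi_i-j/n),\qquad\sigma(j/n-\xi_i),\qquad 1\le i\le k,\quad0\le j\le n.$$

If $F_i=[j,j']$, where $j=j'$ is allowed, then

$$\operatorname{dist}(z_i,F_i)=n\sigma(j/n-\xi_i)+n\sigma(\xi_i-j'/n).$$

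Thus $\rho_F$ is $n$ times a sum of $2k$ walls. Each wall is used by at most $2(2n)^{k-1}$ faces.

Each later hidden layer contains one copy of the original layer for every face. Fix $A\ge1+\sup_x|U_2h_1|_\infty$. Write $\chi_l^F$ for the marker coordinate of $h_l^F$, and set

$$\begin{aligned}
h_2^F&=\sigma(U_2h_1-A\rho_F\mathbf 1),\\
h_l^F&=\sigma\Big(U_lh_{l-1}^F-\sum_{F'}\omega(F,F')\chi_{l-1}^{F'}\mathbf 1\Big),\qquad 3\le l\le L-1,\\
f_V&=\sum_Fe_FU_Lh_{L-1}^F .
\end{aligned} \tag{6}$$

The inhibitory weights are

$$\omega(F,F')=\begin{cases}0,&D(F,F')<3,\\ 1,&3\le D(F,F')\le13,\\ \omega_0,&D(F,F')>13.\end{cases}$$

We take $\omega_0=n^{-k}$, except in Appendix B.5. All remaining weights are zero.

**The function is unchanged.** For fixed $x$, define $g_2(\rho)=\sigma(U_2h_1-A\rho\mathbf 1)$ and $g_l(\rho)=\sigma(U_lg_{l-1}(\rho))$. These vectors vanish for $\rho\ge1$. We show by induction that $h_l^F=g_l(\rho_F)$. This holds at $l=2$.

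If $\rho_F\ge1$, then $h_{l-1}^F=0$ and the preactivation in (6) is nonpositive. If $\rho_F<1$, then $|z-c_F|_\infty<3/2$. Every $F'$ with $\omega(F,F')\ne0$ then has $\rho_{F'}>1$, so the inhibition vanishes. This proves the induction. Lemma 9 with $\Phi=U_Lg_{L-1}$ gives $f_V=f$.

Counting entries, with $\omega_0=n^{-k}$, gives

$$|V_1|^2\le Cn,\qquad|V_2|^2\le Cn^{k+2},\qquad|V_l|^2\le Cn^k\quad(l\ge3). \tag{7}$$

Here the weights of size $\omega_0$ contribute at most $Cn^{2k}\omega_0^2=C$.

### B.2 Locality survives perturbation

The *zone* of a face is $Z_F=\{x\in\mathcal X:|z-c_F|_\infty<4\}$. Each input lies in at most $16^k$ zones, and $\mu(Z_F)\le(8/n)^k$. Two zones are disjoint if $D(F,F')\ge8$.

Call a perturbation $\Delta$ of $V$ *$\zeta$-admissible* if:

- **(P1)** every row of $\Delta_1$ has $\ell^1$ norm at most $\zeta/n$;
- **(P2)** every row of $\Delta_2$ has $\ell^1$ norm at most $\zeta$;
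- **(P3)** every entry of $\Delta_l$, for $l\ge3$, has absolute value at most $\zeta$;
- **(P4)** entries joining faces with $D(F,F')\ge8$ are zero.

**Lemma 10 (Uniform stability).** *There are $\zeta_0,C>0$, independent of $n$, such that the following hold in $V+\Delta$ whenever $\zeta\le\zeta_0$ and $\Delta$ is $\zeta$-admissible.*

1. *Every neuron of face $F$ has strictly negative preactivation outside $Z_F$.*
2. *Every activation, and the output, differs from its reference value by at most $C\zeta$.*
3. *Let $J\in\mathcal J(V+\Delta,x)$. Each entry of $J$ in layers $2,\dots,L$ has absolute value at most $C$. It vanishes unless $x$ lies in the zone of every face incident to that weight. Each first-layer row has $\ell^1$ norm at most $C+Cn\mathbf 1_S(x)$, where $S$ is the union of the zones of the faces using that neuron as a wall.*

*Parts 1 and 3 need only a constant bound on the readout entries. If $\omega_0=1$, condition (P4) can be omitted.*

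*Proof.* Reference activations are bounded independently of $n$. Since $|x|_\infty\le1$, first-layer activations change by at most $\zeta/n$. Rows of $V_2$ have $\ell^1$ norm at most $Cn$. Second-layer preactivations therefore change by at most $Cn\cdot\zeta/n+C\zeta$. Outside $Z_F$ their reference values are at most $-1$, so they stay negative.

Assume the activation claims at layer $l-1$, where $3\le l\le L-1$. At each input, at most $16^kp$ neurons of that layer are nonzero in either network. Entries of $V_l$ are bounded, so layer-$l$ preactivations change by at most $C\zeta$.

Now let $x\notin Z_F$, and choose a cell $F'$ containing $z$. Its marker equals one in the reference network and is at least $1/2$ after perturbation. There are two cases.

- If $|z-c_F|_\infty<12$, then $3.5\le D(F,F')\le12.5$. The reference preactivations of face $F$ are at most $-1$, so they stay negative.
- If $|z-c_F|_\infty\ge12$, every active neuron of layer $l-1$ belongs to a face at distance more than $8$ from $F$. By (P4), its weights into $F$ are unchanged and nonpositive. The preactivations are therefore at most $-\omega_0/2$.

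If $\omega_0=1$, the first argument covers both cases. This completes the induction. The output has at most $16^kp$ nonzero terms, so parts 1 and 2 follow.

For part 3, backpropagate from the output. In each layer above the first, at most $16^kp$ neurons have nonzero activation derivative, and all outgoing weights are bounded. The derivative of the output with respect to a face neuron's preactivation is thus bounded and vanishes outside its zone. Multiplying by the incoming activation proves the claim for layers $2,\dots,L$.

A first-layer neuron receives at most $16^kp$ nonzero backward contributions. Each is bounded by $C$, or by $Cn$ if it comes from a face using that neuron as a wall. Finally, $|x|_1\le d+1$. All these bounds pass to convex combinations. □

### B.3 Slowing every layer at once

*Proof of Theorem 4.* **Scaling.** Define $\theta^{(n)}$ by $W_l=s_lV_l$, where

$$s_1^2=n^{\alpha+1},\qquad s_2^2=n^{\alpha+1-k},\qquad s_l^2=n^{\alpha-k}\quad(3\le l\le L). \tag{8}$$

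The exponents sum to $L\alpha+2-k(L-1)=0$. Thus $\prod_ls_l=1$, and homogeneity gives $f_{\theta^{(n)}}=f$. The energy bound follows from (7).

During training, write $W_l=\gamma s_l(V_l+\Delta_l)$. Here $\gamma=e^{-\lambda t}$ for a flow and $\gamma_j=(1-\eta\lambda)^j$ for SGD. If $c\le1/2$, then $1/2\le1-c\le\gamma\le1$ throughout the window. Homogeneity gives

$$f_\theta=\gamma^Lf_{V+\Delta},\qquad J_l(\theta,x)=\gamma^{L-1}s_l^{-1}J_l(V+\Delta,x).$$

Update (1) becomes

$$\Delta_l^+=\Delta_l-\frac{\gamma_j^{L-1}}{\gamma_{j+1}s_l^2}\,\frac\eta m\sum_{i=1}^m\big(f_\theta(x_i)-y_i\big)J_l(V+\Delta,x_i). \tag{9}$$

The flow has the same form, with prefactor $\gamma^{L-2}/s_l^2$. Both prefactors are at most $2/s_l^2$.

**The input event.** For a flow, put $\nu=T\mu$. For SGD, let $\nu$ assign mass $\eta/m$ to each input in the first $\lfloor T/\eta\rfloor$ batches. Set $\tau=2\cdot8^kc$, and consider

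$$\nu(Z_F)\le\tau n^{\alpha-k}\qquad\text{for every face }F. \tag{10}$$

This always holds for a flow. For SGD, the number of inputs in $Z_F$ is binomial with mean at most $\bar N=8^kc\,n^{\alpha-k}m/\eta$. By Chernoff's bound, it exceeds $2\bar N$ with probability at most $e^{-\bar N/3}$. A union bound shows that (10) has probability at least (3).

Summing (10) over faces gives

$$\nu(\mathcal X)\le C\tau n^\alpha,\qquad \nu(S)\le C\tau n^{\alpha-1}$$

for every set $S$ in Lemma 10.

**Total movement.** While $\Delta$ is $\zeta$-admissible, all residuals are bounded by a constant. Lemma 10 and (9) bound the total movement as follows:

$$\begin{aligned}
\text{a row of }\Delta_1\text{, in }\ell^1:&\qquad Cs_1^{-2}\big(\nu(\mathcal X)+n\nu(S)\big)\le C\tau/n,\\
\text{a row of }\Delta_2\text{, in }\ell^1:&\qquad Cs_2^{-2}\,n\,\nu(Z_F)\le C\tau,\\
\text{an entry of }\Delta_l,\ l\ge3:&\qquad Cs_l^{-2}\nu(Z_F)\le C\tau .
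\end{aligned} \tag{11}$$

The factor $n$ in the second line counts first-layer neurons. The entries in (P4) receive zero gradient, because their two zones are disjoint.

Choose $c$ so that $C\tau\le\zeta/2$. For SGD, induction on the updates proves admissibility throughout the window. No property of the labels other than boundedness was used.

For a flow, let $[0,t_*]$ be the maximal interval of admissibility within $[0,T]$. By (11), conditions (P1)–(P3) have slack at $t_*$. The sets $\mathcal X\setminus Z_F$ are compact, so the strict negativity in Lemma 10 persists briefly after $t_*$. Hence (P4) persists too. It follows that $t_*=T$.

**Conclusion.** Throughout the window,

$$|f_\theta-f|\le C\zeta+(1-\gamma^L)\sup|f|\le C\zeta+Lc\sup|f|.$$

Choose first $\zeta$ and then $c$ to make this at most $\varepsilon$. For fixed $k$ and $L$, the constants $C$, $1/\zeta$, and $1/c$ arise from a fixed number of sums and products of the quantities listed in the theorem. This proves the polynomial dependence. □

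*Proof of Theorem 3, part 2.* One-hidden-layer ReLU networks are uniformly dense in $C(\mathcal X)$ (Leshno et al., 1993). Approximate $f$ within $\varepsilon/2$, and insert identity layers to reach depth $L$. Apply Theorem 4 with tolerance $\varepsilon/2$, with $k=d$, and with the largest $n$ satisfying $Cn^{\alpha+3}\le K$. Since $\alpha\ge(2d-2)/3$,

$$\frac{\alpha}{\alpha+3}\ge1-\frac9{2d+7}.\qquad\square$$

### B.4 Learning outside the protected set

*Proof of Proposition 6.* Take $k=d$ and the scaling (8). Let $\mathcal P$ be the set of cells whose zones miss $\Omega$. Fix $\Lambda\ge1$. For each $F\in\mathcal P$, multiply the incoming weights of its last marker by $q=\sqrt{\Lambda n^\alpha}$. Its readout weight is zero, so the function is unchanged.

Undo this neuron rescaling, as well as (8), when passing to reference coordinates. The incoming weights then move $q^2$ times more slowly than before. Write $\chi_F$ for the marker activation and $u_F$ for its readout weight in these coordinates. Since $q^2/s_L^2=\Lambda n^d$,

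$$\dot u_F=-\Lambda n^d\,\mathbb E[(f_\theta-b)\chi_F],\qquad u_F(0)=0. \tag{12}$$

Put $H=Y+\sup|f|$. Work up to the first time when some $|u_F|$ reaches $H+1$ or the other weights cease to be admissible. Lemma 10 and (11) still control the other weights, now with $\tau=8^dTn^{-\alpha}$. For large $n$, the continuation argument of Appendix B.3 excludes the second kind of exit before $T$.

Write $\mathbf 1_F$ for the indicator of $\{z\in F\}$. The reference marker is $\sigma(1-A\rho_F)$. It equals one on $F$ and vanishes where $\rho_F\ge1/A$. Given $\iota\in(0,1)$, choose $A$ large and then $\zeta$ small so that

$$\chi_F\le2,\qquad n^d\,\mathbb E|\chi_F-\mathbf 1_F|\le\iota,\qquad\Big|f_\theta-f-\sum_{F\in\mathcal P}u_F\chi_F\Big|\le\iota. \tag{13}$$

These choices are independent of $n$. The middle quantity is at most $(1+2/A)^d-1+C\zeta$.

Let $e=f_\theta-f-\sum_{F\in\mathcal P}u_F\mathbf 1_F$. Each cell meets a number of zones bounded in terms of $d$. Thus, with constants $C'$ depending only on $d$ and $H$,

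$$|e|\le C',\qquad n^d\,\mathbb E[|e|\mathbf 1_F]\le C'\iota\ \text{ for every cell }F,\qquad\|e\|\le C'\sqrt\iota .$$

Let $v_F$ be the average of $b-f$ on cell $F$, so that $|v_F|\le H$. Equations (12) and (13) give

$$|\dot u_F+\Lambda(u_F-v_F)|\le C'\Lambda\iota,\qquad\text{hence}\qquad|u_F-(1-e^{-\Lambda t})v_F|\le C'\iota .$$

For small $\iota$, this excludes the first kind of exit.

On $\Omega$, every $\chi_F$ with $F\in\mathcal P$ vanishes, so $|f_\theta-f|\le\iota$. For $1\le t\le T$,

$$\Big\|f_\theta-f-\sum_{F\in\mathcal P}v_F\mathbf 1_F\Big\|\le C'\sqrt\iota+He^{-\Lambda}.$$

The cells in $\mathcal P$ cover all inputs at $\ell^\infty$ distance more than $5/n$ from the closed set $\Omega$. The functions $b-f$ are uniformly bounded and uniformly Lipschitz. Hence $\sum_{\mathcal P}v_F\mathbf 1_F$ tends to $(b-f)\mathbf 1_{\mathcal X\setminus\Omega}$ in $L^2$, uniformly over the teachers. Choose $\Lambda,\iota,A,\zeta,n$ in that order. □

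### B.5 A ball of safe weights

*Proof of Proposition 7.* Take $k=4$ and $\omega_0=1$. Choose $\zeta$ so that the output error in Lemma 10 is at most $\varepsilon/2$. Let $n_1\le Cn$ be the first-layer width. Replace (8) by

$$s_1=\frac{\beta n\sqrt{d+1}}\zeta,\qquad s_2=\frac{\beta\sqrt{n_1}}\zeta,\qquad s_l=\frac\beta\zeta\quad(3\le l<L),\qquad s_L=\prod_{l<L}s_l^{-1}.$$

Write any $\theta'$ within distance $\beta$ as $W'_l=s_l(V_l+\Delta_l)$. The hidden-layer perturbations satisfy (P1)–(P3). With the readout held fixed, they change the function by at most $\varepsilon/2$.

The readout perturbation satisfies $|\Delta_L|\le\beta/s_L\le C\beta^Ln^{3/2}$. Let $h(x)$ be the perturbed last hidden layer in reference coordinates. It has at most $16^4p$ nonzero coordinates at each input. Each coordinate is bounded and is supported on a set of measure at most $(8/n)^4$. Cauchy–Schwarz gives

$$\|\Delta_Lh\|^2\le16^4p\sum_j\Delta_{L,j}^2\|h_j\|^2\le Cn^{-4}|\Delta_L|^2\le C\beta^{2L}/n .$$

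Take $n\ge4C\beta^{2L}/\varepsilon^2$. □

## C THE LINEAR CLASSIFICATION

*Proof of Theorem 8.* The implication $4\Rightarrow1$ is immediate.

**$1\Rightarrow2$.** At any factorization of any product $Q$, put $E_Q=(Q-B)\Sigma$. The layer gradients satisfy

$$G_l^\top=W_{l-1}\cdots W_1\,E_Q^\top\,W_L\cdots W_{l+1}.$$

When they are multiplied in order, adjacent partial products join to form $Q$:

$$G_1^\top G_2^\top\cdots G_L^\top=(E_Q^\top Q)^{L-1}E_Q^\top .$$

Submultiplicativity and the arithmetic–geometric mean inequality give

$$-\dot R=\sum_l|G_l|^2\ge L\,\big|(E_Q^\top Q)^{L-1}E_Q^\top\big|^{2/L}. \tag{14}$$

If condition 2 fails, the right side has a positive lower bound on a small ball about $P$. The risk is bounded on this ball. Every flow therefore leaves it within a time independent of widths and energy.

**$2\Rightarrow3$.** For $1\le i\le L$, define

$$\mathcal U_i=\ker(E^\top P)^i,\qquad\mathcal V_i=\ker\big((E^\top P)^{i-1}E^\top\big).$$

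These chains are increasing and end at the full spaces. They satisfy $P\mathcal U_i\subseteq\mathcal V_i$ and $E^\top\mathcal V_i\subseteq\mathcal U_{i-1}$. Thus $P\in\mathcal T$.

For every $Q\in\mathcal T$, the matrix $E^\top Q$ maps $\mathcal U_i$ into $\mathcal U_{i-1}$. It is nilpotent and has zero trace. The gradient $E=\nabla R(P)$ is therefore orthogonal to $\mathcal T$, which proves condition 3.

**$3\Rightarrow4$.** If $P=0$ or $P=B$, there is a stationary factorization. Assume otherwise. Use the layer spaces $H_l=\mathcal V_l\oplus\mathcal U_l^\perp$, so that $H_0$ is the input space and $H_L$ is the output space. Write $\Pi$ for orthogonal projection. For $s\ge1$, define $W_l:H_{l-1}\to H_l$ by

$$W_l(v,u)=\big(sv+s^{1-L}P\,\Pi_{\mathcal U_l}u,\ \ s\,\Pi_{\mathcal U_l^\perp}u\big).$$

An input in $\mathcal U_i\cap\mathcal U_{i-1}^\perp$ is multiplied by $s^{1-L}P$ at layer $i$ and by $s$ at every other layer. The product is therefore $P$, and the energy is at most $Cs^2$. As $s\to\infty$,

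$$W_l/s\longrightarrow N_l,\qquad N_l(v,u)=(v,\Pi_{\mathcal U_l^\perp}u).$$

We claim that some $\delta>0$, independent of $s$, has the following property. If $|W'_l/s-N_l|\le\delta$ for every $l$, and the product $P'$ satisfies $R(P')\le R(P)$, then $|P'-P|\le\varepsilon$.

Let $\pi_i:H_i\to\mathcal U_i^\perp$ be the second coordinate, and put

$$\mathcal U_i'=\ker(\pi_iW_i'\cdots W_1'),\qquad\mathcal V_i'=W_L'\cdots W_{i+1}'(\mathcal V_i\oplus0).$$

Then $P'\mathcal U_i'\subseteq\mathcal V_i'$ exactly. These subspaces depend only on the matrices $W_l'/s$. At $(N_l)$, the first defining map is surjective with kernel $\mathcal U_i$. The second is injective on $\mathcal V_i\oplus0$ with image $\mathcal V_i$. Kernels of surjections and images of injections vary continuously. Hence $\mathcal U_i'\to\mathcal U_i$ and $\mathcal V_i'\to\mathcal V_i$ as $\delta\to0$.

If the claim failed, compactness of the risk sublevel set would give a limit $Q\in\mathcal T$ with $R(Q)\le R(P)$ and $|Q-P|\ge\varepsilon$. This contradicts condition 3 and strict convexity of $R$.

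Finally, take $s$ so large that $|W_l/s-N_l|\le\delta/2$ for every $l$. The risk decreases along the flow, and (5) gives $|\theta(t)-\theta(0)|^2\le tR(P)$. The claim therefore guarantees safety until time $\delta^2s^2/(4R(P))$. Choosing $s^2=K/C$ proves condition 4. □
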